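\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\An}{An}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Same-Time Extremes of Two Variables\\ Determine How They Propagate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask whether the ranks of simultaneous extremes reveal how extreme events travel in time. Two coordinates of a stable linear system driven by heavy-tailed shocks are observed in independent snapshots. The number of hidden coordinates, the couplings, the sources of shocks, the tail index and the measurement scales are unknown. Within an explicit class of systems, we prove that the bivariate tail copula determines the tail index and the whole time course of the response to each shock that raises both variables, up to units. The class contains almost every acyclic network, and almost every network with positive couplings, feedback included. For the latter, same-time tail dependence determines tail dependence at every lag, and pairwise tail copulas decide whether an effect is fully mediated. The proof rests on the Ax--Schanuel theorem. A non-resonance condition is needed: at one resonance, opposite directions of propagation both produce the Clayton tail copula.
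\end{abstract}

\section{Introduction}

Extreme events take time to travel. A flood passes one gauge before the next, a gale needs hours to raise the sea, and the losses of a bank reach its creditors through a chain of intermediaries. Data often carry no trace of this order. Some are cross-sectional, and others are sampled so sparsely that successive observations are nearly independent. Only the joint law of simultaneous values is then available.

The tail dependence coefficient summarizes this law symmetrically, but finer summaries detect asymmetry \citep{koike}. \citet{garcin} compare the mean rank of $Y$ when $X$ is extreme with the mean rank of $X$ when $Y$ is extreme. They apply this directional tail dependence (DTD) coefficient to ocean measurements thinned to one per week. Their motivation is propagation, such as that of a storm from France to Germany, although they present the coefficient as descriptive. Their study raises two questions. Does the copula of simultaneous extremes identify a propagation mechanism? Can one tell whether an effect, in their case that of wave height on the dominant period, passes entirely through a third variable?

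Methods built on lagged observations do not apply to such data \citep{davis,bodik}. Static structural models do apply, and their extremes identify causal orders and ancestral relations \citep{gnecco,bucher,routh}; see also \citet{engelke}. These models contain no time, so they give no delays or durations. The closest work concerns the stationary law of an Ornstein--Uhlenbeck process. \citet{dettling} study identification from its covariance, and \citet{garcez} allow latent variables under graphical conditions. \citet{recke} prove that, with non-Gaussian noise, higher-order cumulants generically determine the drift up to a time unit. They need no heavy tails, but they observe every coordinate on its original scale.

There is a basic reason to expect failure once coordinates are hidden. The same-time tail copula is an integral over the age of the responsible shock, and any measure-preserving rearrangement of ages leaves it unchanged. This is the usual non-uniqueness of spectral representations \citep{dehaan}. A storm of finite duration, played backwards, has exactly the same tail copula.

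In this paper, we show that this ambiguity disappears for generic linear dynamics of finite dimension, even with no bound on the dimension. Theorem~\ref{thm:main} states that the tail copula of two coordinates separates the shocks that raise both and recovers the response to each, together with the direction of time. The theorem covers positive couplings with arbitrary feedback, and acyclic couplings with arbitrary signs. It excludes responses whose slowest component oscillates. For positive couplings, it answers both questions above.

The proof regards the age of a shock as a function of the ratio of the two variables. A transcendence theorem of \citet{ax} shows that essentially different ages generate independent function fields, and we deduce that their contributions to the tail copula cannot compensate one another. Counting transcendence degrees in this way is standard in the theory of exponential differential equations \citep{kirby}. The treatment of exponential sums as Laurent polynomials goes back to \citet{ritt}.

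Section~\ref{sec:model} defines the model. Section~\ref{sec:ident} gives the identification theorem and its consequences. Section~\ref{sec:examples} examines the assumptions, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Propagation and Tail Copulas}\label{sec:model}

A \emph{system} is the stationary solution in $\R^d$ of
\begin{equation}\label{eq:model}
dZ_t=AZ_t\,dt+\sum_{h=1}^H\beta_h\,dL_{h,t}+dB_t .
\end{equation}
The eigenvalues of $A$ have negative real parts. The \emph{shocks} $L_h$ are independent compound Poisson processes with positive jumps. Their L\'evy measures satisfy $\nu_h(r,\infty)\sim\bar\nu(r)$ as $r\to\infty$, where $\bar\nu$ is regularly varying with index $-\alpha<0$. Signs and unequal intensities are absorbed in the vectors $\beta_h$. The background $B$ is an independent L\'evy process with finite moments of all orders and arbitrary dependence between coordinates.

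We observe $X=Z_1$ and $Y=Z_2$, possibly after unknown strictly increasing transformations. The \emph{response} to shock $h$ is
$$\gamma_h(t)=(f_h(t),g_h(t))=\big(e_1^\top e^{At}\beta_h,\;e_2^\top e^{At}\beta_h\big).$$
We assume that each observed variable can be raised by some shock, and we fix its unit by requiring
\begin{equation}\label{eq:units}
\sum_h\int_0^\infty f_h(t)_+^\alpha\,dt=\sum_h\int_0^\infty g_h(t)_+^\alpha\,dt=1 .
\end{equation}

\begin{definition}[Lagged Tail Copula]
Let $Q_X$ and $Q_Y$ be the quantile functions of $X$ and $Y$. For $\tau\in\R$ and $u,v>0$, put
$$\Lambda_\tau(u,v)=\lim_{\varepsilon\to0^+}\varepsilon^{-1}\,\proba\big(X_0>Q_X(1-\varepsilon u),\;Y_\tau>Q_Y(1-\varepsilon v)\big).$$
\end{definition}

The function $\Lambda_0$ is the ordinary tail copula, which can be estimated from the ranks of independent snapshots. The other $\Lambda_\tau$ describe propagation. For instance, $\Lambda_\tau(1,1)$ is the limiting probability that $Y$ is extreme a time $\tau$ after an extreme of $X$.

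\begin{proposition}\label{prop:formula}
For every system,
\begin{equation}\label{eq:formula}
\Lambda_\tau(u,v)=\sum_h\int_{\max(0,-\tau)}^\infty\min\big\{u\,f_h(t)_+^\alpha,\;v\,g_h(t+\tau)_+^\alpha\big\}\,dt .
\end{equation}
\end{proposition}

This formula is standard, and Appendix~\ref{app:props} recalls its derivation.

We call a shock \emph{joint} if $f_h$ and $g_h$ are linearly independent and are simultaneously positive at some $t>0$. Two reductions leave the right-hand side of \eqref{eq:formula} unchanged at $\tau=0$. First, we move the time origin of each joint response to the infimum of the times $t>0$ at which both coordinates are positive. Second, we merge proportional responses $\kappa_1\gamma$ and $\kappa_2\gamma$ into $(\kappa_1^\alpha+\kappa_2^\alpha)^{1/\alpha}\gamma$. The resulting functions are the \emph{profiles} of the system. Both coordinates of a profile are positive for all small $t>0$.

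When the eigenvalues are simple, a response has the form
\begin{equation}\label{eq:modes}
\gamma(t)=\sum_{k=1}^N(a_k,b_k)\,e^{\lambda_kt},\qquad (a_k,b_k)\ne(0,0).
\end{equation}
We call the eigenvalues that appear in this sum its \emph{modes}.

\begin{definition}[Regular System]
A system is regular if the following conditions hold.
\begin{enumerate}[label=(R\arabic*),noitemsep]
\item No nonzero quadratic form with coefficients in $\Q(\alpha)$ vanishes at the vector of the $d$ eigenvalues of $A$.
\item Each joint shock has a mode with $a_kb_k\neq0$, and any two joint shocks have at least two modes in common.
\item For each joint shock, the mode with the largest real part is real.
\end{enumerate}
\end{definition}

Condition (R1) excludes resonances. Applied to squares of linear forms, it shows that the eigenvalues are simple and linearly independent over $\Q(\alpha)$. In particular, two of them share a real part only if they are conjugate.

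A \emph{network} is a system in which each $\beta_h$ is a nonzero multiple of a coordinate vector. It has an edge $i\to j$ when $i\neq j$ and $A_{ji}\ne0$. We write $\De(i)$ and $\An(i)$ for the descendants and ancestors of $i$, both including $i$. A network is \emph{cooperative} if the off-diagonal entries of $A$ are nonnegative and the $\beta_h$ are positive multiples of distinct coordinate vectors. It is \emph{generic} if (R1) holds and, for every $i$, the vectors $(A^ne_i)_{n\ge0}$ span $\R^{\De(i)}$ and the vectors $((A^\top)^ne_i)_{n\ge0}$ span $\R^{\An(i)}$.

\begin{proposition}\label{prop:generic}
For every directed graph and every $\alpha>0$, Lebesgue-almost every stable matrix $A$ with this graph gives a generic network. A generic network is regular if it is cooperative, or if its eigenvalues are real, as they are for an acyclic graph. In the cooperative case, the profiles are exactly the responses to the shocks located in $\An(1)\cap\An(2)$.
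\end{proposition}

Appendix~\ref{app:props} contains the proof. Most nodes may be hidden, and the observed nodes need not receive shocks of their own.

\section{Identification from Same-Time Extremes}\label{sec:ident}

\subsection{Recovery of the Profiles}

\begin{theorem}\label{thm:main}
Consider two regular systems, of arbitrary dimensions and with arbitrary numbers of shocks, one of which has a joint shock. Suppose that $\Lambda_0=\widetilde\Lambda_0$. Then $\alpha=\widetilde\alpha$, the systems have the same number of profiles, and there is one constant $c>0$ such that, after relabeling the profiles,
$$\widetilde\gamma_h(t)=c^{1/\alpha}\,\gamma_h(ct)\qquad\text{for all $h$ and all $t\ge0$.}$$
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. The constant $c$ is the unit of time, and \eqref{eq:formula} shows that it cannot be identified. Since it is positive, the direction of time is identified. The tail copula thus determines, for each profile, which variable peaks first and how the delay compares with the duration of the event. It also determines all the modes of the profiles up to the factor $c$, including those due to hidden coordinates.

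\subsection{Lags, Causal Effects and Mediation}

Suppose that an intervention imposes the path of node $i$, while the other equations in \eqref{eq:model} are kept. The effect on node $j$ is a linear filter, with transfer function
$$T_{i\to j}(s)=e_j^\top(sI-A_{-i,-i})^{-1}A_{-i,i},$$
where $-i$ denotes all the nodes other than $i$. Observed nodes are measured in the units \eqref{eq:units}.

\begin{corollary}\label{cor:lags}
The following statements hold within the class of generic cooperative networks of all sizes in which $\An(1)\cap\An(2)$ contains a shock.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\widetilde\Lambda_0=\Lambda_0$, there is $c>0$ such that $\widetilde\Lambda_\tau=\Lambda_{c\tau}$ for every $\tau\in\R$.
\item If, moreover, node $1$ receives shocks in both networks, then $\widetilde T_{1\to2}(s)=T_{1\to2}(s/c)$.
\item Restrict the class further to networks in which nodes $1$ and $2$ receive shocks, $2\in\De(1)$ and $3\in\De(2)$. Then the three pairwise same-time tail copulas of $(Z_1,Z_2,Z_3)$ determine whether every directed path from $1$ to $3$ passes through $2$. This happens if and only if $T_{1\to3}=T_{1\to2}\,T_{2\to3}$.
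\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Part (iii) answers, within this model, the mediation question of \citet{garcin}. It requires no conditioning, and it detects a bypass of any length through hidden nodes.

The corollary also applies where the DTD coefficient sees nothing. If nodes $1$ and $2$ lie on a common feedback loop, every shock that reaches one reaches the other. Then \eqref{eq:formula} gives $\Lambda_0(1,v)\to1$ and $\Lambda_0(v,1)\to1$ as $v\to\infty$. Both conditional mean ranks therefore tend to their extreme value, and the DTD is zero. The shape of $\Lambda_0$ still determines every $\Lambda_\tau$, up to the time unit.

\subsection{Estimator and Consistency}

Let $\Theta$ be the set of parameters $(\alpha,A,\beta_1,\dots,\beta_H)$ of cooperative networks with a shock in $\An(1)\cap\An(2)$. It is a countable disjoint union of open Euclidean sets, indexed by the graph and the locations of the shocks. The generic parameters form a Borel subset, which has full measure by Proposition~\ref{prop:generic} and Fubini's theorem. By inner regularity, we can fix compact sets $\Theta_1\subset\Theta_2\subset\cdots$ of generic parameters whose union has full measure.

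Let $\widehat\Lambda_n$ be the empirical tail copula of $n$ independent snapshots \citep{schmidt}, and let $\|\cdot\|$ be the supremum norm on $(0,1]^2$. Choose a tolerance $\varepsilon_n\to0$. Take the first $j$ for which some $\vartheta\in\Theta_j$ satisfies $\|\Lambda_0^\vartheta-\widehat\Lambda_n\|<\varepsilon_n$, and let $\widehat\vartheta_n$ be a measurable choice of such a $\vartheta$. If there is none, the choice is arbitrary.

\begin{proposition}\label{prop:consistent}
If the true parameter belongs to $\bigcup_j\Theta_j$ and $\|\widehat\Lambda_n-\Lambda_0\|=o_\proba(\varepsilon_n)$, then
$$\inf_{c>0}\;\sup_{\tau\in\R}\big\|\Lambda_\tau^{\widehat\vartheta_n}-\Lambda_{c\tau}\big\|\longrightarrow0\quad\text{in probability.}$$
\end{proposition}

This is proved in Appendix~\ref{app:cor}. It shows that lagged dependence can be learned from same-time ranks without knowing the size of the network. It gives neither a rate nor a practical algorithm.

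\section{The Role of the Assumptions}\label{sec:examples}

\subsection{The Clayton Resonance}

Condition (R1) cannot be dropped, even without hidden nodes. For $\delta\in[0,1]$, take
$$A=\begin{pmatrix}-1-\alpha(1-\delta)&\alpha\delta\\ \alpha(1-\delta)&-1-\alpha\delta\end{pmatrix},\qquad
\begin{aligned}\beta_1&=\{\alpha(\alpha+1)(1-\delta)\}^{1/\alpha}e_1,\\ \beta_2&=\{\alpha(\alpha+1)\delta\}^{1/\alpha}e_2.\end{aligned}$$
For $\delta=0$, $X$ drives $Y$. For $\delta=1$, $Y$ drives $X$. Along each nonzero response, $f+g$ is proportional to $e^{-t}$, and $\omega=f/(f+g)$ solves $\omega'=-\alpha(\omega-\delta)$. Hence $(f+g)^\alpha dt=(\alpha+1)|d\omega|$, and the responses together sweep $(0,1)$ once. Therefore
$$\Lambda_0(u,v)=(\alpha+1)\int_0^1\min\{u\omega^\alpha,v(1-\omega)^\alpha\}\,d\omega=\big(u^{-1/\alpha}+v^{-1/\alpha}\big)^{-\alpha}.$$
This is the Clayton tail copula, for every $\delta$. The eigenvalues are $-1$ and $-(1+\alpha)$, so (R1) fails.

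\subsection{Larger Classes of Competitors}

Both systems in Theorem~\ref{thm:main} must be restricted. If the responses are nonnegative and $n\ge2$ is an integer, the functions $(f_h^n,g_h^n)$ are again exponential sums, hence responses of a linear system. With tail index $\alpha/n$, that system has the same $\Lambda_0$. Its modes are sums of $n$ eigenvalues of $A$, and they are resonant.

Finite dimension is also essential. Formula \eqref{eq:formula} holds as well for moving averages with bounded kernels supported on $[0,1]$. Replacing each $\gamma_h(t)$ by $\gamma_h(1-t)$ then preserves $\Lambda_0$ and exchanges $\Lambda_\tau$ with $\Lambda_{-\tau}$.

\section{Conclusion}\label{sec:conclusion}

In regular linear systems with heavy-tailed shocks, the ranks of the simultaneous extremes of two variables determine the time course of their joint responses. For generic cooperative networks this yields tail dependence at all lags and, when the observed causes receive their own shocks, causal transfer functions and an exact criterion for mediation.

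We have not examined whether a particular dataset, such as the ocean data of \citet{garcin}, satisfies the model. Two mathematical questions remain open. Our proof uses (R3) to obtain a finite sum of branches, and we do not know whether this condition can be removed. We also have no quantitative stability bound. The time-reversal example suggests that any such bound must deteriorate as the dimension grows.

\appendix

\section{Proofs of Propositions \ref{prop:formula} and \ref{prop:generic}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
The part of $(X_0,Y_\tau)$ due to the shocks is infinitely divisible. Its L\'evy measure is the sum over $h$ of the images of $dt\,\nu_h(dz)$ under
$$(t,z)\mapsto z\big(f_h(t)\mathbf 1_{t>0},\;g_h(t+\tau)\mathbf 1_{t+\tau>0}\big).$$
The responses decay exponentially. By Potter's bounds and dominated convergence, this measure is regularly varying with normalization $\bar\nu$, and its limit is obtained by replacing $\nu_h(dz)$ with $\alpha z^{-\alpha-1}dz$. An infinitely divisible law with a regularly varying L\'evy measure is regularly varying with the same normalization and limit \citep{hult}. The background has all moments and does not affect the limit. Hence
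$$\frac{\proba(X_0>ru^{-1/\alpha},\;Y_\tau>rv^{-1/\alpha})}{\bar\nu(r)}$$
tends to the right-hand side of \eqref{eq:formula} as $r\to\infty$. By \eqref{eq:units}, both marginal tails are equivalent to $\bar\nu$, which gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix a nonzero quadratic form over $\Q(\alpha)$. The product of its values at all orderings of the eigenvalues is a polynomial in the free entries of $A$. It is nonzero on some diagonal matrix, so its zero set is null. There are countably many such forms, and (R1) holds almost everywhere.

The spanning conditions are instances of structural controllability \citep{lin}. Each says that a determinant is nonzero, so one example suffices. Keep only a spanning tree of $\De(i)$ directed away from $i$, and take distinct diagonal entries. For $j\in\De(i)$, the function $(e^{At})_{ji}$ contains $e^{A_{jj}t}$, and otherwise only exponentials attached to the nodes before $j$ in the tree. These functions are linearly independent, which is the first condition. The second follows by transposition.

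Now take a generic network, and write $(e^{At})_{ih}=\sum_\lambda r_\lambda(i)\,l_\lambda(h)\,e^{\lambda t}$ in terms of right and left eigenvectors. The spanning conditions say that $l_\lambda(h)\ne0$ exactly for the eigenvalues of the block of $A$ indexed by $\De(h)$, and $r_\lambda(i)\neq0$ exactly for those of the block indexed by $\An(i)$. The exponents in $(e^{At})_{ih}$ are therefore the eigenvalues of the strongly connected components in $\De(h)\cap\An(i)$. For a shock at $h\in\An(1)\cap\An(2)$, the eigenvalues of the component of $h$ appear in both coordinates. The components of nodes $1$ and $2$ supply at least two modes, common to all such shocks. This proves (R2).

Condition (R3) is immediate for a real spectrum. In a cooperative network, each coordinate of a response is either zero or positive on $(0,\infty)$. A dominant pair of non-real modes would force a change of sign, so (R3) holds again. For a shock in $\An(1)\cap\An(2)$, the first spanning condition makes $f_h$ and $g_h$ linearly independent. The second shows that distinct such shocks have non-proportional responses. Neither reduction in Section~\ref{sec:model} then has any effect.
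\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Reduction to an Identity Between Germs}

Let $M$ be the sum over all shocks of the images of $g_h(t)^\alpha dt$, restricted to $\{t>0:f_h(t)>0,\,g_h(t)>0\}$, under $t\mapsto\xi=\alpha\log(f_h(t)/g_h(t))$. By \eqref{eq:formula},
$$\Lambda_0(u,1)=\int\min(ue^\xi,1)\,M(d\xi).$$
The right derivative in $u$ is $\int_{\xi<-\log u}e^\xi M(d\xi)$, so $\Lambda_0$ determines $M$. Shocks that are not joint contribute at most atoms, and the profiles give the absolutely continuous part.

For a profile $(f,g)$, the ratio $R=f/g$ is meromorphic and nonconstant. By (R3), it has a limit in the projective line as $t\to+\infty$. Consider this limit, together with the values of $R$ at $0$, at its real critical points and at the real zeros of $g$. Call $\xi_0\in\R$ \emph{ordinary} if, for every profile of either system, $e^{\xi_0/\alpha}$ avoids these values, where $\alpha$ is the index of that system. Only countably many points are not ordinary.

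Fix an ordinary $\xi_0$. A \emph{branch} $j$ consists of a profile $\gamma_j=(f_j,g_j)$ of either system, the index $\alpha_j$ of that system, and a holomorphic germ $t_j$ at $\xi_0$ satisfying
\begin{equation}\label{eq:clock}
\frac{f_j(t_j(\xi))}{g_j(t_j(\xi))}=e^{\xi/\alpha_j},\qquad t_j(\xi_0)>0,\qquad g_j(t_j(\xi_0))>0.
\end{equation}
We call $t_j$ the \emph{clock} of the branch. For real $\xi$ near $\xi_0$, the nonnegative solutions of $R(t)=e^{\xi/\alpha}$ stay in a compact interval. Hence there are finitely many branches, and they account for all the solutions with $g>0$. Equality of the two densities of $M$ gives
\begin{equation}\label{eq:identity}
\sum_j\pm\,\phi_j=0,\qquad\phi_j=g_j(t_j)^{\alpha_j}\,|t_j'|,
\end{equation}
where the sign indicates the system. Each $\phi_j$ extends to a holomorphic germ.

Two branches $i,j$ are \emph{equivalent} if $\alpha_i=\alpha_j$ and there are $c,\kappa>0$ and $s\in\R$ such that $t_i=ct_j+s$ and $\gamma_j(t)=\kappa\gamma_i(ct+s)$.

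\begin{proposition}\label{prop:local}
Identity \eqref{eq:identity} holds separately within each equivalence class.
\end{proposition}

The next three subsections prove this proposition.

\subsection{Independence of the Clocks}

We use two known results.
\begin{itemize}[noitemsep]
\item If the holomorphic germs $y_1,\dots,y_n$ are linearly independent over $\Q$ modulo constants, then $\CC(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\CC$ \citep{ax}.
\item Algebraically independent extensions of an algebraically closed field are linearly disjoint over it \citep[Chapter VIII, Section 4]{lang}.
\end{itemize}

Let $\Gamma\subset\CC$ be a finitely generated additive group, of rank $r$, containing $1/\alpha$, $1/\widetilde\alpha$ and the eigenvalues of both systems. We enlarge it by finitely many numbers whenever needed. For a nonconstant germ $y$, the field
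$$E(y)=\CC(y,\,e^{\mu y}:\mu\in\Gamma)$$
has transcendence degree $r+1$. Let $K$ be the algebraic closure of $E(\xi)$. All fields are taken inside one algebraic closure of the field of meromorphic germs, to which differentiation extends uniquely.

\begin{lemma}\label{lem:free}
Let $t_1,\dots,t_m$ be clocks such that $1,\xi,t_1,\dots,t_m$ are linearly independent over $\CC$. Then the fields $KE(t_j)$ each have transcendence degree $r$ over $K$, and they are algebraically independent over $K$. Moreover, elements of $E(t_1)$ that are linearly dependent over $KE(t_2)\cdots E(t_m)$ are linearly dependent over the algebraic closure $K_0$ of $\CC(e^{\xi/\alpha_1})$.
\end{lemma}

\begin{proof}
By \eqref{eq:clock}, the nonconstant function $e^{\xi/\alpha_j}$ lies in both $K$ and $E(t_j)$. So $KE(t_j)$ has transcendence degree at most $r$ over $K$. Apply Ax's theorem to the $(m+1)r$ products of an element of a basis of $\Gamma$ with one of $\xi,t_1,\dots,t_m$. The compositum of all the fields has transcendence degree at least $(m+1)r+1$ over $\CC$, hence at least $mr$ over $K$. This forces equality everywhere and proves the first assertion.

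The field $E(t_1)$ thus has transcendence degree $r$ both over $K_0$ and over the larger field $KE(t_2)\cdots E(t_m)$. This larger field and $K_0E(t_1)$ are therefore algebraically independent, hence linearly disjoint, over $K_0$.
\end{proof}

For a field $F$, the group algebra $F[\Gamma]$, with basis $([\mu])_{\mu\in\Gamma}$, is a ring of Laurent polynomials in $r$ variables. It has unique factorization, and its units are the monomials. The Newton polytope of an element is the convex hull of its exponents in $\Gamma\otimes\R=\R^r$. The Newton polytope of a product is the sum of those of the factors.

Fix a branch, numbered $1$, with $N\ge3$ modes. In the notation \eqref{eq:modes}, its clock satisfies
\begin{equation}\label{eq:hyperplane}
\sum_{k=1}^Np_k\,e^{\lambda_kt_1}=0,\qquad p_k=a_k-b_ke^{\xi/\alpha_1}\in K\setminus\{0\}.
\end{equation}
Say that branch $j$ is \emph{linked} to branch $1$ if $t_1$ is a linear combination of $1$, $\xi$ and $t_j$.

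\begin{lemma}\label{lem:linked}
\begin{enumerate}[label=(\alph*),noitemsep]
\item The clock $t_1$ is not a linear combination of $1$, $\xi$ and the clocks of the unlinked branches.
\item If $j$ is linked, then $\alpha_j=\alpha_1$, $t_1=ct_j+s$ and $\gamma_j(t)=\kappa e^{\rho t}\gamma_1(ct+s)$, with real constants $c\neq0$, $s$, $\rho$ and $\kappa>0$.
\item If, in addition, the two branches belong to the same system, then $c=1$ and $\rho=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose first that $t_1$ is affine in $\xi$. Then $f_1(t)=Ce^{\mu t}g_1(t)$ with $\mu\ne0$, so the exponents of $f_1$ are those of $g_1$ translated by $\mu$. The nonzero differences of eigenvalues are distinct by (R1). Hence $f_1$ and $g_1$ have one exponent each, contrary to $N\ge3$.

If (a) fails, we can therefore write
$$t_1=s+c_0\xi+c_2t_2+\dots+c_mt_m,$$
with unlinked clocks such that $1,\xi,t_2,\dots,t_m$ are independent and $c_2,\dots,c_m$ are nonzero. We have $m\ge3$, since branch $2$ is unlinked. Put all the numbers $c_j\lambda_k$ in $\Gamma$. Equation \eqref{eq:hyperplane} becomes $\sum_ky_kz_k=0$, where
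$$y_k=e^{c_2\lambda_kt_2}\in KE(t_2),\qquad z_k=p_ke^{\lambda_k(t_1-c_2t_2)}\in KE(t_3)\cdots E(t_m).$$
The $y_k$ are algebraically independent over $\CC$. By Lemma~\ref{lem:free}, passing from $\CC$ to $K$ lowers the transcendence degree of $E(t_2)$ by only one. So the $y_k$ have transcendence degree at least $N-1$ over $K$, and their $K$-linear span has dimension $d_1\ge N-1$. The same argument applies to the $e^{c_3\lambda_kt_3}$ over $KE(t_4)\cdots E(t_m)$. The $z_k$ are nonzero multiples of these elements over that field, so their $K$-linear span has dimension $d_2\ge N-1$.

Express the $y_k$ and the $z_k$ in bases of their spans. This gives matrices $U$ and $V$ over $K$, with $N$ rows and ranks $d_1$ and $d_2$. By linear disjointness, $\sum_ky_kz_k=0$ implies $U^\top V=0$. Hence $2N-2\le d_1+d_2\le N$, a contradiction.

(b) Write $t_1=s+c_0\xi+ct_j$. By (a), $c\ne0$ and $1,\xi,t_j$ are independent. Put the numbers $c_0\lambda_k$ and $c\lambda_k$ in $\Gamma$, and mark the data of branch $j$ with a star. Consider the homomorphism on $K[\Gamma]$ that sends $[\mu]$ to $e^{\mu t_j}$. By Lemma~\ref{lem:free}, its image has transcendence degree at least $r-1$ over $K$. Its kernel is a prime ideal of height at most one, hence principal. The kernel contains
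$$P=\sum_kp_k\,e^{\lambda_k(s+c_0\xi)}\,[c\lambda_k]\qquad\text{and}\qquad P^*=\sum_lp_l^*\,[\lambda_l^*].$$

A sum of $N\ge3$ monomials with $\Q$-independent exponents is irreducible. Indeed, complete the exponents to a basis of $\Gamma\otimes\Q$, and divide this basis by an integer $n$ such that the group it generates contains $\Gamma$. In the larger group algebra, the sum is a Fermat polynomial $\sum_kC_kw_k^n$, which is irreducible.

Thus $P$ generates the kernel and divides $P^*$. The Newton polytope of $P^*$ is then not a segment, so $P^*$ has at least three terms and is irreducible too. Hence $P^*=\kappa[\rho]P$ with $\kappa\in K\setminus\{0\}$ and $\rho\in\Gamma$. After relabeling,
\begin{equation}\label{eq:match}
\lambda_k^*=c\lambda_k+\rho,\qquad p_k^*=\kappa\,p_k\,e^{\lambda_k(s+c_0\xi)}.
\end{equation}
Taking quotients gives identities between meromorphic functions on $\CC$:
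$$\frac{p_k^*}{p_l^*}=\frac{p_k}{p_l}\,e^{(\lambda_k-\lambda_l)(s+c_0\xi)}.$$
By (R2), choose $k$ with $a_kb_k\ne0$. Since $f_1$ and $g_1$ are independent, choose $l$ with $(a_l,b_l)$ not proportional to $(a_k,b_k)$. The zeros of the right-hand side form a coset of $2\pi\ii\alpha_1\Z$. Those of the left-hand side, if any, form a coset of $2\pi\ii\alpha_j\Z$. Therefore $\alpha_j=\alpha_1$. Periodicity now gives $\alpha_1c_0(\lambda_k-\lambda_l)\in\Z$ for all $k,l$. As $(\lambda_1-\lambda_2)/(\lambda_1-\lambda_3)\notin\Q$, we get $c_0=0$.

By \eqref{eq:match}, $\kappa$ is then a rational function of $e^{\xi/\alpha_1}$. For every $k$, its only possible pole on the projective line is $a_k/b_k$. Two of these points differ, so $\kappa$ is constant. Equation \eqref{eq:match} now gives the stated form of $\gamma_j$. The constants are real and $\kappa>0$ because, for real $\xi$, the clocks are real and $g_j(t_j)/g_1(t_1)$ is positive.

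(c) By \eqref{eq:match},
$$(\lambda_1^*-\lambda_2^*)(\lambda_1-\lambda_3)=(\lambda_1^*-\lambda_3^*)(\lambda_1-\lambda_2).$$
By (R1), this remains true when the eigenvalues are treated as indeterminates. Unique factorization gives $\{\lambda_1^*,\lambda_2^*\}=\{\lambda_1,\lambda_2\}$ and $\{\lambda_1^*,\lambda_3^*\}=\{\lambda_1,\lambda_3\}$. Hence $\lambda_k^*=\lambda_k$ for $k\le3$, so $c=1$ and $\rho=0$.
\end{proof}

\subsection{Branches with at Least Three Modes}

We keep branch $1$ and drop its subscript from $f,g,\alpha$. Put $x=e^{\xi/\alpha}=R(t_1)$. A germ is \emph{holonomic} if it satisfies a nonzero homogeneous linear differential equation in $x$ with coefficients in $\CC(x)$.

\begin{lemma}\label{lem:holonomic}
Let $q(t)=C-C^*e^{\sigma t}$ with $C\ne0$. If $\Psi=g(t_1)^\alpha q(t_1)/R'(t_1)$ is holonomic, then $q$ vanishes identically.
\end{lemma}

\begin{proof}
Suppose that $q\ne0$, and put $\sigma$ in $\Gamma$. We identify $\CC[\Gamma]$ with the ring of exponential sums in $t$ with exponents in $\Gamma$. We have $R'=W/g^2$, where
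$$W=f'g-fg'=\sum_{k<l}(\lambda_k-\lambda_l)(a_kb_l-a_lb_k)\,e^{(\lambda_k+\lambda_l)t}.$$
The vectors $(a_k,b_k)$ are not all proportional, so $W$ has at least $N-1\ge2$ terms and is not a unit. Let $P$ be any irreducible factor of $W$, and let $\ord$ be the associated valuation.

We first record two facts. The factor $P$ does not divide $P'$. Otherwise, comparison of Newton polytopes would make $P'/P$ constant and $P$ a unit. Consequently, $\ord\psi'=\ord\psi-1$ whenever $\ord\psi\ne0$.

Next, $P$ divides no nonzero linear combination $F_1$ of $f$ and $g$. To see this, take a second combination $F_2$, independent of $F_1$. The Wronskian of $F_1,F_2$ is a nonzero multiple of $W$. If $P$ divided $F_1$, it would divide $F_1'F_2$, so that $P\mid F_2$ or $P^2\mid F_1$. In both cases, $dF_1\wedge dF_2$ would vanish on the zero set of $P$ in the torus $(\CC\setminus\{0\})^r$. This is impossible, because $F_1,F_2$ are independent linear forms in the monomials $[\lambda_k]$, whose differentials are independent everywhere by (R1). It follows that $\ord g=0$, that $\ord R'\ge1$, and that $\ord$ vanishes on the nonzero elements of $\CC(R)$.

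The $n$th derivative of $\Psi$ in $x$ is $g^\alpha\psi_n$, where
$$\psi_0=\frac q{R'},\qquad\psi_{n+1}=\frac{\psi_n'+\alpha\psi_ng'/g}{R'}.$$
If $P$ does not divide $q$, then $\ord\psi_0<0$ and $\ord\psi_{n+1}=\ord\psi_n-1-\ord R'$. The $\psi_n$ have distinct valuations, so they are linearly independent over $\CC(R)$. This contradicts holonomicity.

It remains to treat the case in which every irreducible factor of $W$ divides $q$. Then $C^*\sigma\ne0$ and the Newton polytope of $W$ is a segment. No three of the points $\lambda_k+\lambda_l$, $k<l$, are collinear in $\Gamma\otimes\R$, so $W$ has exactly two terms. Hence $N=3$ and, after relabeling, $(a_3,b_3)$ is proportional to $(a_2,b_2)$. With $\mu_k=\lambda_k-\lambda_1$, we can write
$$\gamma_1(t)=e^{\lambda_1t}\big\{(a_1,b_1)+y(t)(a_2,b_2)\big\},\qquad y(t)=e^{\mu_2t}+\zeta e^{\mu_3t},\quad\zeta\ne0.$$
Let $S$ be an antiderivative of $e^{\alpha\lambda_1t}q(t)$. The variable $x$ is a M\"obius function of $y$, and $\Psi$ is a constant multiple of $(b_1+b_2y)^\alpha\,(dy/dx)\,(dS/dy)$. So $dS/dy$ satisfies a nonzero linear differential equation with coefficients in $\CC(y)$. This is an identity between meromorphic functions of $t$, valid on all of $\CC$.

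The factor $P$ divides both $q$ and $y'$, since $W$ is a constant multiple of $e^{2\lambda_1t}y'$. Up to a unit, $P=e^{\mu_0t}-\zeta_0$, where $\zeta_0\neq0$ and $\mu_0$ is a nonzero rational multiple of $\mu_3-\mu_2$. At the zeros of $P$, we have $y=(1-\mu_2/\mu_3)e^{\mu_2t}$. This takes infinitely many values, because $\mu_2/\mu_0\notin\Q$. Choose a zero $t_0$ for which $y(t_0)$ is not a singular point of the differential equation. Near $t_0$, the function $S$ is then a holomorphic function of $y$.

Translate $t_0$ to $0$. Then $y'$ is proportional to $e^{\mu_2t}-e^{\mu_3t}$ and $S'$ is proportional to $e^{\eta_2t}-e^{\eta_3t}$, where $\eta_2=\alpha\lambda_1$ and $\eta_3=\alpha\lambda_1+\sigma$. Put
$$\ell(z)=\log\frac{e^z-1}z=\frac z2+\frac{z^2}{24}-\frac{z^4}{2880}+\cdots,$$
so that $\int_t^{t+s}e^{\mu z}dz=s\,e^{\mu t+\ell(\mu s)}$. For small $t$ and small $s\ne0$, the equality $y(t+s)=y(t)$ is equivalent to
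$$-t=\frac{\ell(\mu_2s)-\ell(\mu_3s)}{\mu_2-\mu_3}=\frac s2+\frac{\mu_2+\mu_3}{24}s^2-\frac{(\mu_2+\mu_3)(\mu_2^2+\mu_3^2)}{2880}s^4+\cdots.$$
It implies $S(t+s)=S(t)$, which is the same equation with $\eta_2,\eta_3$ in place of $\mu_2,\mu_3$. Since $\mu_2+\mu_3\ne0$ by (R1), the coefficients of $s^2$ and $s^4$ give $\{\eta_2,\eta_3\}=\{\mu_2,\mu_3\}$. Thus $(1+\alpha)\lambda_1$ equals $\lambda_2$ or $\lambda_3$, contrary to (R1).
\end{proof}

By Lemma~\ref{lem:linked}(b), the branches linked to branch $1$ have $N$ modes and are linked to one another. By (c), those from the same system are equivalent. Their total contribution to \eqref{eq:identity} is therefore, up to sign,
$$\Phi=\phi_1\,q(t_1),\qquad q(t)=C-C^*e^{\sigma t},\quad C>0,\quad C^*\ge0.$$
Here $C^*=0$ if the other system has no linked branch. Otherwise $C^*>0$ and $\sigma=\alpha\rho/c$, with $\rho$ and $c$ taken from any such branch.

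Choose a basis $t_2,\dots,t_m$ of the unlinked clocks modulo $1$ and $\xi$. Enlarge $\Gamma$ so that it contains $\sigma$, and so that $K'=KE(t_2)\cdots E(t_m)$ contains $e^{\lambda t_j}$ for each unlinked branch $j$ and each of its modes $\lambda$. Differentiating \eqref{eq:clock} shows that $t_j'$, and then every $\phi_j^{(n)}/\phi_j$, is a rational function of these exponentials. By \eqref{eq:identity}, all the derivatives of $\Phi$ lie in the $K'$-span of the finitely many unlinked $\phi_j$.

The elements $\Phi^{(n)}/\phi_1$ of $E(t_1)$ are thus linearly dependent over $K'$. By Lemmas~\ref{lem:linked}(a) and~\ref{lem:free}, they are dependent over a finite extension of $\CC(x)$. This extension is closed under differentiation, so the derivatives of $\Phi$ span a finite-dimensional space over it, and hence over $\CC(x)$. Therefore $\Phi$ is holonomic, and so is $\Psi=\pm\alpha\Phi/x$.

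Lemma~\ref{lem:holonomic} gives $q=0$. Hence $\Phi=0$, $C^*>0$ and $\rho=0$. Equation \eqref{eq:match} now reads $\lambda_k^*=c\lambda_k$, and stability of both systems forces $c>0$. The linked branches thus form one equivalence class, whose contribution to \eqref{eq:identity} is zero.

\subsection{Branches with Two Modes}

After removing these classes, \eqref{eq:identity} contains only branches with two modes. By (R3), the modes of such a branch are real, say $0>\lambda_1>\lambda_2$. With $x=e^{\xi/\alpha}$ and $p_k=a_k-b_kx$, its clock $t$ satisfies
\begin{equation}\label{eq:twoclock}
e^{(\lambda_2-\lambda_1)t}=-\frac{p_1}{p_2},\qquad g(t)=e^{\lambda_1t}\,\frac{a_2b_1-a_1b_2}{p_2}.
\end{equation}
Consequently, for some $C>0$,
\begin{equation}\label{eq:twodensity}
\phi=C\,x\,|p_1|^{\theta-1}|p_2|^{-\theta-\alpha-1},\qquad\theta=\frac{\alpha\lambda_1}{\lambda_2-\lambda_1}>0,
\end{equation}
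and $\theta\notin\Q(\alpha)$ by (R1).

Remove from the $\xi$-plane the discrete set of zeros of all the $p_k$. Continuation along a loop multiplies each $\phi$ by a constant, which defines a character of the fundamental group. Distinct characters are linearly independent, so \eqref{eq:identity} holds separately among the branches with a given character. We show that such branches are equivalent.

The multiplier is $e^{2\pi\ii\theta}$ around a zero of $p_1$ and $e^{-2\pi\ii(\theta+\alpha)}$ around a zero of $p_2$. These numbers differ from each other and from $1$. By (R2), at least one of $p_1,p_2$ has zeros, and they form a coset of $2\pi\ii\alpha\Z$. The character therefore determines $\alpha$, and it determines $\theta$ up to sign and modulo $\Q(\alpha)$.

For two branches of the same system with the same character, it follows that
$$\frac{\lambda_1}{\lambda_2-\lambda_1}\pm\frac{\lambda_1^*}{\lambda_2^*-\lambda_1^*}\in\Q(\alpha).$$
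Clearing denominators gives a quadratic relation, which by (R1) holds for indeterminates. Then $\lambda_2-\lambda_1$ divides $\lambda_2^*-\lambda_1^*$, so the modes coincide. Each $(a_k,b_k)$ is proportional to the first two coordinates of the eigenvector of the simple eigenvalue $\lambda_k$. By \eqref{eq:twodensity}, the two densities are proportional. The identity for this character then shows that all its densities, in both systems, are proportional.

Finally, consider the logarithmic derivative of $\phi/x$ with respect to $x$. It has a pole at $a_1/b_1$ with nonzero residue $\theta-1>-1$, and a pole at $a_2/b_2$ with residue $-\theta-\alpha-1<-1$. A pole is absent when $b_k=0$, which happens for at most one $k$. Proportional densities therefore have the same $\theta$, hence the same $\lambda_2/\lambda_1$, and the same points $a_k/b_k$ of the projective line. By \eqref{eq:twoclock}, their clocks are affinely related with positive slope, and the values of their profiles are proportional. The branches are equivalent, which completes the proof of Proposition~\ref{prop:local}.

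\subsection{From Germs to Profiles}

One system has a profile, so there is a branch at some ordinary point. By Proposition~\ref{prop:local}, its class contains a branch of the other system. Hence $\alpha=\widetilde\alpha$.

We need one more consequence of (R1). If $\mu_1\ne\mu_2$, then
\begin{equation}\label{eq:unit}
c\mu_1,\ c\mu_2,\ c'\mu_1,\ c'\mu_2\ \text{are eigenvalues of one regular system}\quad\Longrightarrow\quad c=c'.
\end{equation}
Indeed, the relation $(c\mu_1)(c'\mu_2)=(c\mu_2)(c'\mu_1)$ must hold for indeterminates, which forces $c\mu_1=c'\mu_1$.

Fix a profile $\gamma=(f,g)$ of either system, extended analytically to $\R$. List the profiles of both systems that have the form
$$\gamma_h(t)=\kappa_h\,\gamma(c_ht+s_h),\qquad\kappa_h>0,\quad c_h>0,\quad s_h\in\R.$$
These constants are unique. The set of modes fixes $c_h$, and two modes with different real parts then fix $\kappa_h$ and $s_h$. Define the step function
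$$D(t)=\sum_h\pm\,\frac{\kappa_h^\alpha}{c_h}\,\mathbf 1_{t>s_h},$$
where the sum runs over the list and the sign indicates the system.

Take $t$ with $f(t),g(t)>0$ such that $\xi_0=\alpha\log(f(t)/g(t))$ is ordinary. This excludes only countably many of the times at which $f$ and $g$ are positive. The branches of the listed profiles at the times $(t-s_h)/c_h>0$, if there are any, form one equivalence class. Their densities are $\kappa_h^\alpha/c_h$ times a common positive function. Proposition~\ref{prop:local} gives $D(t)=0$.

By the definition of a profile, every $s_h$ is followed by an interval on which $f$ and $g$ are positive. So $D$ has no first nonzero jump, and it vanishes identically. Two listed profiles of the same system have the same $c_h$, by \eqref{eq:unit}. If they also have the same $s_h$, they are proportional, hence identical. The jump of size one that $\gamma$ itself contributes at $0$ is therefore cancelled by exactly one profile of the other system, for which $s_h=0$ and $\kappa_h^\alpha=c_h$.

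By symmetry, this gives a bijection between the profiles, with $\widetilde\gamma_h(t)=c_h^{1/\alpha}\gamma_h(c_ht)$. By (R2), any two profiles of the first system share two modes. Applying \eqref{eq:unit} to the second system shows that all the $c_h$ are equal. \qed

\section{Proofs of Corollary \ref{cor:lags} and Proposition \ref{prop:consistent}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:lags}]
(i) Only the shocks in $\An(1)\cap\An(2)$ contribute to \eqref{eq:formula}. By Proposition~\ref{prop:generic}, their responses are the profiles. Apply Theorem~\ref{thm:main} and change variables in the integral.

(ii) Let $G(s)=(sI-A)^{-1}$. The rows other than $i$ of $(sI-A)Ge_i=e_i$ give $T_{i\to j}=G_{ji}/G_{ii}$. If $2\in\De(1)$, the response to the shock at node $1$ is the only profile with $f(0)\ne0$, and $T_{1\to2}$ is the quotient of the Laplace transforms of its coordinates $g$ and $f$. Otherwise there is no such profile and $T_{1\to2}=0$. Theorem~\ref{thm:main} gives the result in both cases.

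(iii) Consider two networks with the same three tail copulas. Theorem~\ref{thm:main} gives time constants $c_{12}$, $c_{13}$ and $c_{23}$. The function $(e^{At})_{21}$ is nonzero and vanishes at $0$, so it has at least two exponents. These are modes of a profile for both pairs $(1,2)$ and $(2,3)$, and \eqref{eq:unit} gives $c_{12}=c_{23}$. The same argument with $(e^{At})_{31}$ gives $c_{13}=c_{23}$. By (ii), the identity $T_{1\to3}=T_{1\to2}T_{2\to3}$ holds in both networks or in neither. By the Schur complement formula,
$$T_{1\to3}-T_{1\to2}T_{2\to3}=\frac{G_{31}-G_{32}G_{21}/G_{22}}{G_{11}}=\frac{\big[(sI-A_{-2,-2})^{-1}\big]_{31}}{G_{11}}.$$
The off-diagonal entries of $A$ are nonnegative. The last numerator therefore vanishes identically if and only if no directed path from $1$ to $3$ avoids $2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
By dominated convergence, the normalized functions $f_h^\alpha$ and $g_h^\alpha$ depend continuously on $\vartheta$ in $L^1(0,\infty)$. By \eqref{eq:formula}, $\Lambda_\tau^\vartheta$ is continuous in $\vartheta$, uniformly in $\tau$. Hence
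$$\Delta_1(\vartheta)=\|\Lambda_0^\vartheta-\Lambda_0\|\qquad\text{and}\qquad\Delta_2(\vartheta)=\inf_{c>0}\sup_\tau\|\Lambda^\vartheta_\tau-\Lambda_{c\tau}\|$$
are continuous. Let $j_0$ be the first index such that $\Delta_1$ has a zero in $\Theta_{j_0}$. By compactness, $\Delta_1$ is bounded away from zero on the earlier sets. With probability tending to one, $\widehat\vartheta_n$ thus belongs to $\Theta_{j_0}$ and satisfies $\Delta_1(\widehat\vartheta_n)<2\varepsilon_n$. Tail copulas are homogeneous, so Corollary~\ref{cor:lags}(i) shows that $\Delta_2$ vanishes at every zero of $\Delta_1$ in the compact set $\Theta_{j_0}$. Therefore $\Delta_2(\widehat\vartheta_n)\to0$ in probability.
\end{proof}

\end{document}
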